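# LEARNING A TWO-CLUSTER KERNEL FROM NOISY PAIRWISE CONSTRAINTS ACROSS THE CRITICAL WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much can be learned in polynomial time from $n$ noisy pairwise constraints on $N$ points. We assume two equally likely clusters, uniformly random pairs and known noise rates. We propose a one-pass algorithm that learns a kernel matrix from the constraints. When labels are flipped with probability $\eta$, its alignment with the ideal kernel is within a constant factor of the best attainable by any method, for every $n$. The order of this optimum depends on $n$ and $\eta$ only through $(1-2\eta)^2n$. The result covers the critical window, of relative width $N^{-1/3}$, around the Kesten–Stigum threshold. The algorithmic guarantee also holds for unequal noise rates and for the sparse two-community stochastic block model, where it is optimal up to a factor $O(\sqrt{\ln N})$ in the assortative case. We use it to select informative kernels from a family of centered, bounded or sub-Gaussian base kernels.

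***Index Terms***— kernel learning, pairwise constraints, community detection, critical window

## 1. INTRODUCTION

Pairwise constraints derived from links and citations are a cheap but noisy source of supervision for clustering. Yang, Jin and Jain [20] showed that, with known noise rates, the kernel combination learned from noisy constraints converges to the one learned from perfect constraints. Their method treats each pair as a separate example. It therefore does not use the fact that constraints sharing a point can be chained. For perfect constraints on two clusters, chaining determines the partition within each connected component of the constraint graph. The value of the constraints then follows the Erdős–Rényi phase transition. This raises two questions: how many perfect constraints is a noisy one worth, and can an efficient algorithm collect that value?

Chaining noisy constraints is difficult, because long chains are unreliable and overlap heavily. Information percolation [1, 17] shows that a constraint flipped with probability $\eta$ is worth at most $(1-2\eta)^2$ perfect ones. In the other direction, path-counting and non-backtracking methods find a correlated clustering above the Kesten–Stigum threshold. This is known for block models [4, 14, 15], for signed constraints [18] and for graphs with attributes [11, 13]. These guarantees have two limitations: (i) they require a fixed distance from the threshold; (ii) their analysis uses chains of length $O(\ln N)$, while chains of length $N^{1/3}$ matter at the threshold. A window of width $N^{-1/3}$ is familiar for dense spiked matrices [3]. To our knowledge, no efficient algorithm was known to reach it with a bounded number of noisy constraints per point.

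In this paper we give such an algorithm for two equally likely clusters, uniformly random pairs and known noise. We measure a learned kernel by its alignment with the ideal kernel [7], scaled so that the kernel built from $b$ perfectly labeled points has alignment $b$. The algorithm attains alignment of order $N^{1/2}$ below the threshold, $N^{2/3}$ at it and $N$ above it. For symmetric flips, these orders and the interpolation between them are optimal. Below the window, so is the leading constant.

The algorithm makes one low-rank update per constraint, as in metric learning [8]. Its analysis adapts the differential equations for component sizes in random graphs [12, 19] to the spectrum of the learned kernel, and needs no path counting. The converse bounds rest on [1, 17] and on an interpolation in the style of [2].

## 2. A SEQUENTIAL APPROACH

This section describes the algorithm and proves its guarantee.

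We begin with the model. The cluster labels $z\in\{1,-1\}^N$ are uniformly random. Given $z$, the $n$ constraints are independent. Each consists of two independent uniform indices $u,v\in[N]$ and a label $\hat y\in\{1,-1\}$ drawn from a known law $Q_y$, where $y=z_uz_v$ and $Q_1\ne Q_{-1}$.

Let $Q_0=(Q_1+Q_{-1})/2$, with expectation $\mathrm E_0$. Define the score $a=a(\hat y)\in[-1,1]$ by $Q_y=(1+ya)Q_0$. Then $\mathrm E_0a=0$. With $\sigma=\mathrm E_0a^2$ and $\kappa=\mathrm E_0a^3/\sigma\in[-1,1]$,

$$\mathrm E[a\mid u,v,z]=\sigma z_uz_v,\qquad \mathrm E[a^2\mid u,v,z]=\sigma(1+\kappa z_uz_v)\le2\sigma. \tag{1}$$

For symmetric flips with probability $\eta$, we have $a=(1-2\eta)\hat y$ and $\sigma=(1-2\eta)^2$.

Put $\tau=2\sigma/N$ and $\theta=n\tau$. The Kesten–Stigum threshold is $\theta=1$. The alignment of a matrix $M$ is $\mathcal A(M)=z^\top Mz/\|M\|_F$, with $\mathcal A(0)=0$. Our goal is a positive semi-definite $M$ with alignment of order $\sqrt{N\chi(\theta)}$, where

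$$\chi(\theta)=\begin{cases}1/(1-\theta),&\theta\le1-N^{-1/3},\\ N^{1/3},&|\theta-1|\le N^{-1/3},\\ N\min(\theta-1,1)^2,&\theta\ge1+N^{-1/3}.\end{cases}$$

The first phase of the algorithm starts from $G=I$. Given the current $G$, let $d_u=\max(1,G_{uu})^{-1/2}$ and $b_u=d_uGe_u$. A constraint on $(u,v)$ with score $a$ produces the update

$$G'=G+\Delta,\qquad \Delta=\frac{a}{1+|G_{uv}|}\left(b_ub_v^\top+b_vb_u^\top\right). \tag{2}$$

Thus everything similar to $u$ is linked to everything similar to $v$.

The normalizing factors keep $G$ positive semi-definite. Indeed, $b_u=G^{1/2}h_u$ with $h_u=d_uG^{1/2}e_u$, and $h_uh_v^\top+h_vh_u^\top$ has operator norm $\|h_u\|\|h_v\|+|h_u^\top h_v|\le1+|G_{uv}|$. Hence $\Delta\succeq-G$.

Table 1 lists the quantities we follow. There $P_\pm$ is the coordinate projection onto $\{u:z_u=\pm1\}$. A prime denotes the value after the next update, and $\|\cdot\|$ is the Euclidean or operator norm.

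**Table 1.** Notation for the state after $i<1/\tau$ constraints.

| Role | Definition |
|---|---|
| scales | $\ell=1/(1-i\tau)$, $\quad x=\ell N^{-1/3}$, $\quad\Lambda=\ell N^{1/3}$ |
| signal | $g=Gz$, $\quad s=z^\top g/N$, $\quad r=g^\top g/N$ |
| spectrum | $f_\pm=2\operatorname{tr}(P_\pm G^2)/N$, $\quad f=\max(f_+,f_-)$, $\quad p=\operatorname{tr}(G^3)/N$ |
| diagonal | $q=\sum_u(\sqrt{G_{uu}}-1)_+^2$ |
| deviation | $U=(s-\ell)^2+(f_+-\ell)_+^2+(f_--\ell)_+^2$ |

The idea is that, in the time $i\tau$, the signal nearly solves $\dot s=s^2$, whose solution is $\ell$, while $f$ grows no faster. The errors in these equations are controlled by $p$, $r$ and $q$ until $\ell$ is of order $N^{1/3}$. Given $B\ge2$, call a state *regular* if

$$U\le\ell^2x^2,\qquad p+r\le B\ell^3,\qquad q\le\ell^2x^{-1/3}. \tag{3}$$

In this section, constants in $O(\cdot)$ depend only on $B$. The first lemma describes one update.

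**Lemma 1.** *In a regular state with $x\le1/40$, conditionally on $z$ and the past,*

$$\mathrm E[p'+r']\le(1+3\tau\ell)(p+r)+O(\tau\ell^4x^{1/3}), \tag{4}$$

$$\mathrm E[q']\le(1+\tau\ell)\,q+O(\tau\ell^3), \tag{5}$$

$$\mathrm E[U']\le(1+4.6\,\tau\ell)\,U+O(\tau\ell^3x^{8/3}). \tag{6}$$

*Proof.* We use the identities $\Lambda^3=N\ell^3$, $\Lambda^2=N\ell x$ and $\Lambda=\ell^2/x$. Regularity gives $|s-\ell|\le\ell x$, $f\le\ell(1+x)$ and

$$\|G\|_F^2\le2N\ell=2\Lambda^2/x,\qquad \|g\|^2=O(\Lambda^3),\qquad q\le\Lambda x^{2/3}.$$

All Schatten norms of $G$ of order at least 3 are $O(\Lambda)$. Hölder's inequality therefore gives $\|GHG\|_F=O(\Lambda^2\|H\|)$ for every matrix $H$. Since $G\succeq0$, we also have

$$(G^2)_{uu}^2\le G_{uu}(G^3)_{uu},\qquad\text{and hence}\qquad \mathrm E\|b_u\|^4\le p. \tag{7}$$

Let $\tilde z_u=d_uz_u$ and $\tilde g=G\tilde z$. Then $\|\tilde z-z\|^2\le q$, so

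$$\|\tilde g-g\|=O(\Lambda^{3/2}x^{1/3}),\qquad z^\top\tilde g/N=\tilde z^\top g/N=s+O(\ell x^{4/3}). \tag{8}$$

We first compute two moments of $\Delta$. By (1),

$$\mathrm E\Delta=\frac\tau N\left(\tilde g\tilde g^\top+GRG\right),\qquad R_{uv}=-\tilde z_u\tilde z_v\frac{|G_{uv}|}{1+|G_{uv}|}. \tag{9}$$

Here $\|R\|_F\le\|G\|_F=O(\Lambda x^{-1/2})$. Consequently, for every $H$,

$$|\mathrm E\operatorname{tr}(H\Delta)|=O\!\left(\tau\|H\|\Lambda^3x^{-1/2}/N\right). \tag{10}$$

For $H\succeq0$, expanding the square in (2) gives

$$\mathrm E\operatorname{tr}(H\Delta^2)\le2\mathrm E\!\left[a^2(G^2)_{vv}(GHG)_{uu}\right]+2\mathrm E\!\left[a^2\,|(G^2)_{uv}(GHG)_{uv}|\right].$$

Given $u$, the mean of $a^2(G^2)_{vv}$ is $\frac\sigma2[(1+\kappa z_u)f_++(1-\kappa z_u)f_-]\le\sigma f$. By Cauchy–Schwarz, the second term is at most $4\sigma\|G^2\|_F\|GHG\|_F/N^2$. Thus

$$\mathrm E\operatorname{tr}(H\Delta^2)\le\tau f\operatorname{tr}(HG^2)+O(\tau\ell x)\,\|GHG\|_F. \tag{11}$$

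*Proof of (4).* We have

$$N(p'-p)=3\operatorname{tr}(G^2\Delta)+3\operatorname{tr}(G\Delta^2)+\operatorname{tr}\Delta^3.$$

By (10), the first term contributes $O(\tau\ell^4x^{1/2})$ to $\mathrm E[p'-p]$. By (11), the second contributes at most $3\tau\ell p+O(\tau\ell^4x)$.

The nonzero eigenvalues of $b_ub_v^\top+b_vb_u^\top$ are among $b_u^\top b_v\pm\|b_u\|\|b_v\|$. Hence $|\operatorname{tr}\Delta^3|\le8a^2|b_u^\top b_v|\,\|b_u\|^2\|b_v\|^2$. By Cauchy–Schwarz and (7), the third term contributes at most $16\sigma p\|G^2\|_F/N^2=O(\tau\ell^4x)$.

Next, $N(r'-r)=2g^\top\Delta z+z^\top\Delta^2z$. By (8) and (9), the first term contributes

$$\frac{2\tau}{N^2}\left[(g^\top\tilde g)(\tilde g^\top z)+g^\top GRg\right]=2\tau\ell r+O(\tau\ell^4x^{1/3}).$$

By (11) with $H=zz^\top$, the second contributes at most $\tau\ell r+O(\tau\ell^4x)$. This proves (4).

*Proof of (5).* Let $\phi(t)=(\sqrt t-1)_+^2$. For $t,t'\ge0$,

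$$\phi(t')\le\phi(t)+\phi'(t)(t'-t)+(t'-t)^2/\max(1,t).$$

For $t\le1$ this follows from $\phi''\le1/2$. For $t>1$ the Taylor remainder is at most that of $(\sqrt t-1)^2$, which is $(\sqrt{t'}-\sqrt t)^2/\sqrt t$. Since $\phi'(G_{jj})=1-d_j$,

$$\mathrm E[q'-q]\le\sum_j(1-d_j)\mathrm E\Delta_{jj}+\sum_jd_j^2\,\mathrm E\Delta_{jj}^2.$$

We have $\mathrm E\Delta_{jj}^2\le8\sigma(G^2)_{jj}^2/N^2$, so the second sum is at most $4\tau p$ by (7). By (9), (7) and Cauchy–Schwarz, the first sum is at most

$$\frac\tau N\Big(\|\tilde g\|^2+\|R\|\sum_j(1-d_j)(G^2)_{jj}\Big)\le\frac\tau N\left(\|\tilde g\|^2+\sqrt{2N\ell}\,\sqrt{qNp}\right).$$

This is $O(\tau\ell^3+\tau\ell^2\sqrt q)$, which is at most $\tau\ell q+O(\tau\ell^3)$. This proves (5).

*Proof of (6).* By (8) and (9),

$$\mathrm E[s'-s]=\frac{\tau}{N^2}\left[(z^\top\tilde g)^2+g^\top Rg\right]=\tau s^2+O(\tau\ell^2x^{4/3}).$$

Also $f'_\pm-f_\pm=\frac2N[2\operatorname{tr}(P_\pm G\Delta)+\operatorname{tr}(P_\pm\Delta^2)]$. Hence (10) and (11) give

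$$\mathrm E[f'_\pm-f_\pm]\le\tau ff_\pm+O(\tau\ell^2x^{3/2}).$$

Since $\tau\ell\le2x^3$, we have $\ell'-\ell=\tau\ell^2(1+O(x^3))$.

The increments of $s$, $f_\pm$ and $\ell$ all have second moment $O(\tau\ell^6/N)=O(\tau\ell^3x^3)$. For $\ell$ this is immediate. For the others it follows from

$$\mathrm E(z^\top\Delta z)^2\le8\sigma r^2,\qquad \mathrm E[\operatorname{tr}(P_\pm G\Delta)]^2\le\frac{8\sigma\|GP_\pm G^2\|_F^2}{N^2},\qquad \mathrm E(\operatorname{tr}\Delta^2)^2\le32\sigma p^2,$$

each of which is $O(\sigma\ell^6)$.

Put $D_\pm=(f_\pm-\ell)_+$ and $D=\max(D_+,D_-)$. Using $(t+h)_+^2\le t_+^2+2t_+h+h^2$, we obtain

$$\mathrm E[U'-U]\le2\tau(s+\ell)(s-\ell)^2+2\tau\sum_\pm D_\pm(\ell D+\ell D_\pm+DD_\pm)+O\!\left(\tau\ell^2x^{4/3}\sqrt U+\tau\ell^3x^3\right).$$

If $D_0=\min(D_+,D_-)$, then

$$2\sum_\pm D_\pm(D+D_\pm)=4D^2+2DD_0+2D_0^2\le4.5\,(D^2+D_0^2).$$

The explicit terms are therefore at most $(4.5+2x)\tau\ell U\le4.55\,\tau\ell U$. The error term is at most $0.05\,\tau\ell U+O(\tau\ell^3x^{8/3})$. ∎

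The next lemma shows that the process stays regular up to the edge of the window.

**Lemma 2.** *For every $\epsilon>0$ there are $B$ and $\zeta_0\le1/40$ with the following property. If $\zeta\le\zeta_0$ and $L=\zeta N^{1/3}\ge1$, then with probability at least $1-\epsilon$ every state with $\ell\le L$ is regular.*

*Proof.* Stop at the first irregular state or at the last available state with $\ell\le L$, whichever comes first. For $c>0$ we have $1+c\tau\ell\le(\ell'/\ell)^c$. Comparison with an integral shows that the sum of $\tau\ell^{1+c}$ over the updates performed is at most $L^c/c$. Initially $p+r=2$, $q=0$ and $\mathrm EU=1/N$. Lemma 1 thus gives, at the stopping time,

$$\mathrm E\frac{p+r}{\ell^3}\le2+O(\zeta^{1/3}),\qquad \mathrm E\frac q{\ell^{5/3}}=O(L^{1/3}),\qquad \mathrm E\frac U{\ell^{4.6}}=O(N^{-8/9}L^{1/15}).$$

In an irregular state, one of these three ratios exceeds $B$, $N^{1/9}$ or $N^{-2/3}L^{-3/5}$, respectively. By Markov's inequality, this has probability at most $2/B+O(\zeta^{1/3})$. Choose $B$ large and then $\zeta_0$ small. ∎

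In a regular state,

$$\mathcal A(G)^2\ge Ns^2/f\ge(1-3x)\,N\ell. \tag{12}$$

The first phase stops at the last state with $\ell\le L$, or earlier if the constraints run out.

If $\theta\ge1+4096/L$, a second phase uses the remaining constraints in a power iteration. It is an analogue of sprinkling in percolation. Let $L_t=2^{-t}L$, and let $T$ be the largest integer with $L_T\ge\max(1,4096/(\theta-1))$. For $0\le t\le T$, let $G_t$ be the last matrix of the first phase with $\ell\le L_t$. Take a fresh batch of $n_t=\lceil512/(\tau L_t)\rceil$ constraints and form

$$Y_t=\frac1{n_t\tau}\sum_{\text{batch }t}a\,(e_ue_v^\top+e_ve_u^\top),\qquad \Pi=G_TY_T\cdots G_1Y_1G_0Y_0.$$

Form $\widetilde\Pi$ in the same way from further fresh batches, and let $M_0=\Pi G_0\widetilde\Pi^\top$. There are enough constraints, because the first phase uses fewer than $1/\tau$ and $2\sum_tn_t\tau\le4096/L_T\le\theta-1$.

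**Lemma 3.** *Fix $B$ and $\epsilon$, and let $\zeta$ be sufficiently small. Condition on $z$ and on a first phase in which all states are regular. Then $\mathcal A(M_0)\ge cN\min(\theta-1,1)$ with probability at least $1-\epsilon$, where $c>0$ depends only on $B$, $\epsilon$ and $\zeta$.*

*Proof.* Since $\ell'\le2\ell$, the state of $G_t$ has $\ell\ge L_t/2$. It therefore satisfies

$$L_t/4\le s_t\le2L_t,\qquad r_t\le BL_t^3,\qquad \|G_t\|_F^2\le2NL_t.$$

Alignment is invariant under positive scaling, so in the analysis we divide each factor $G_tY_t$ by $s_t$.

By (1), $\mathrm EY_t=zz^\top/N$, and for fixed vectors $h,h'$,

$$\operatorname{Var}(h'^\top Y_th)\le\frac{4\|h\|^2\|h'\|^2}{n_t\tau N}\le\frac{L_t\|h\|^2\|h'\|^2}{128N}.$$

Fix $h_0$ and set $h_{t+1}=G_tY_th_t/s_t$. We apply the variance bound with $h'=G_tz$, and with $h'$ equal to each column of $G_t$. Conditionally on $h_t$, this gives

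$$\mathrm E\,z^\top h_{t+1}=z^\top h_t,\qquad \operatorname{Var}(z^\top h_{t+1})\le\frac{BL_t^2}8\|h_t\|^2,$$

$$\mathrm E\|h_{t+1}\|^2\le16BL_t\frac{(z^\top h_t)^2}N+\frac14\|h_t\|^2.$$

Write $A_t=\mathrm E(z^\top h_t)^2/N$ and $F_t=\mathrm E\|h_t\|^2/L_t$. Then

$$A_{t+1}\le A_t+B\zeta^38^{-t-1}F_t,\qquad F_{t+1}\le32BA_t+F_t/2.$$

Let $W=zz^\top/N+I/L$, so that $A_0+F_0=h_0^\top Wh_0$. Put $\nu=19B^2\zeta^3$, and take $\zeta$ so small that $\nu\le1$. Induction gives $F_t\le128B(A_0+F_0)$ and $A_t\le A_0+\nu(A_0+F_0)$. Since $h_0$ is arbitrary,

$$\mathrm E\,\Pi^\top z=z,\qquad \mathrm E\,\Pi^\top zz^\top\Pi\preceq zz^\top+\nu NW,\qquad \mathrm E\,\Pi^\top\Pi\preceq64BL_TW.$$

Regularity of $G_0$ gives $z^\top G_0WG_0z=O(NL^2)$ and

$$\operatorname{tr}(WG_0WG_0)=s_0^2+2r_0/L+\|G_0\|_F^2/L^2=O(\zeta^{-3}L^2).$$

The matrices $\Pi$ and $\widetilde\Pi$ are independent. Hence $\mathrm E\,z^\top M_0z=Ns_0\ge NL/4$, and

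$$\operatorname{Var}(z^\top M_0z)\le2\nu N\,z^\top G_0WG_0z+\nu^2N^2\operatorname{tr}(WG_0WG_0)=O(\zeta^3N^2L^2),$$

$$\mathrm E\|M_0\|_F^2\le(64BL_T)^2\operatorname{tr}(WG_0WG_0)=O(\zeta^{-3}L_T^2L^2).$$

For small $\zeta$, Chebyshev's inequality gives $z^\top M_0z\ge NL/8$ with probability at least $1-\epsilon/2$. Markov's inequality for $\|M_0\|_F^2$ then gives $\mathcal A(M_0)\ge c'N/L_T$ with probability at least $1-\epsilon$. Finally, $L_T\le2\max(1,4096/(\theta-1))$. ∎

If the second phase is run, the algorithm outputs the positive semi-definite part $M$ of $(M_0+M_0^\top)/2$. This cannot decrease $z^\top M_0z$ or increase the Frobenius norm. Otherwise it outputs the last matrix of the first phase. The three lemmas yield the main theorem.

**Theorem 4.** *In the model above, for every $\epsilon>0$ there are $\zeta,c,N_0>0$ such that the following holds for all $N\ge N_0$, all $n$ and all known noise laws. The algorithm outputs a positive semi-definite $M$ that, with probability at least $1-\epsilon$, satisfies*

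$$\mathcal A(M)\ge c\sqrt{N\chi(\theta)}.$$

*If $(1-\theta)N^{1/3}\to\infty$, then $\mathcal A(M)\ge(1-o(1))\sqrt{N/(1-\theta)}$ with probability tending to one. The algorithm uses $O(nN^2+N^3\ln N)$ arithmetic operations and one eigendecomposition.*

*Proof.* Apply Lemmas 2 and 3 with $\epsilon/2$. If $\theta\le1-1/L$, the first phase uses all the constraints, and (12) applies with $\ell=1/(1-\theta)$. This also proves the second claim, since there $x\to0$ and $\epsilon$ is arbitrary. If $1-1/L<\theta<1+4096/L$, then (12) applies with $\ell\ge L/2$, and $\chi(\theta)/L$ is bounded in terms of $\zeta$. The remaining case is Lemma 3. The operation count follows from the description of the algorithm. ∎

Theorem 4 shows that $n$ noisy constraints yield, in polynomial time, the order of alignment that $\sigma n$ perfect constraints yield. This holds even when the distance to the threshold is polynomially small.

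## 3. OPTIMALITY AND APPLICATIONS

We now compare the algorithm with all other methods, efficient or not. We then apply it to link data and to kernel combination.

The benchmark is the *erasure model*. Each constraint reveals its true label with probability $\sigma$ and is blank otherwise, so its score lies in $\{0,\pm1\}$. The revealed pairs split the points into components $\mathcal C$, each labeled up to an independent uniform sign. For an absolute constant $C$,

$$\mathrm E\sum_{\mathcal C}|\mathcal C|^2\le CN\chi(\theta),\qquad\text{and}\qquad \mathrm E\sum_{\mathcal C}|\mathcal C|^2\le\frac N{1-\theta}\quad\text{if }\theta<1. \tag{13}$$

The second bound holds because the expected number of paths of length $k$ from a given point is at most $\theta^k$. The first then needs proof only for $1-N^{-1/3}<\theta<2$. We use the known bound $\mathrm E\sum|\mathcal C|^2=O(N^2\delta^2)$ for the Erdős–Rényi graph with edge probability $(1+\delta)/N$ and $\delta\ge N^{-1/3}$ [5, 12]. Take $\delta=(\theta-1)_++N^{-1/3}$. By Chernoff's bound on the edge counts, that graph can be coupled to contain every revealed pair of distinct points, except with probability $O(N^{-2})$. This gives (13).

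**Theorem 5.** *Let $M$ be any matrix computed from the constraints. There is an absolute constant $C$ such that, for large $N$:*

*(a) For symmetric flips, $\mathrm E\mathcal A(M)\le C\sqrt{N\chi(\theta)}$. If $\theta<1$, then also $\mathrm E\mathcal A(M)\le\sqrt{N/(1-\theta)}$.*

*(b) If $Q_1(1)>Q_{-1}(1)$ and $Q_0(1)\le1/2$, then $\mathrm E\mathcal A(M)\le C\sqrt{N\chi(\theta)\ln N}$.*

*Proof.* Let $\Sigma$ be the posterior mean of $zz^\top$. By Cauchy–Schwarz, $\mathrm E\mathcal A(M)\le(\mathrm E\|\Sigma\|_F^2)^{1/2}$.

Part (a) is the information-percolation bound [1, 17], whose proof we recall. Condition on everything observed except the label of one pair $(u,v)$. Let $t$ be the conditional mean of $z_uz_v$, and let $\gamma$ be its conditional covariance with $z_iz_j$. If $|t|=1$, the label adds nothing. Otherwise, Bayes' rule shows that observing it increases the expectation of $\Sigma_{ij}^2$ by $\gamma^2\mathrm E_0[a^2/(1+at)]$.

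This gain is $\gamma^2\sigma/(1-\sigma t^2)$ for flips and $\gamma^2\sigma/(1-t^2)$ for erasures. Replacing the constraints one at a time gives $\mathrm E\|\Sigma\|_F^2\le\mathrm E\sum|\mathcal C|^2$. Now apply (13).

For (b), we may assume $\theta\le2$, since $\mathcal A\le N$. Let $\mathcal D(n)$ be the Kullback–Leibler divergence of the $n$ labels from independent $Q_0$ labels, conditionally on the pairs. Suppose the other constraints have posterior mean $\Sigma$. By the chain rule, one further constraint adds

$$\mathrm E\,\mathrm E_0\big[(1+a\Sigma_{uv})\ln(1+a\Sigma_{uv})\big]=\sum_{k\ge2}\frac{(-1)^k\,\mathrm E_0a^k}{k(k-1)}\,\mathrm E(\Sigma_{uv})^k. \tag{14}$$

Entrywise powers of $\Sigma$ are positive semi-definite, so $\mathrm E(\Sigma_{uv})^k\ge0$. The assumptions give $a(1)\ge|a(-1)|$. Together with $\mathrm E_0a=0$, this makes the odd moments of $a$ nonnegative. Its even moments are at most $\sigma$. An erasure constraint has odd moments $0$ and even moments $\sigma$, so its value of (14) is at least as large.

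The divergence does not depend on the order of the constraints, so we can again replace them one at a time. In the erasure model, (14) equals $\sigma\ln2\cdot\mathrm E\sum|\mathcal C|^2/N^2$. For $n'>n$ and $\theta'=n'\tau$, (13) therefore gives

$$\mathcal D(n')\le C\int_0^{\theta'}\chi(t)\,dt\le C'\left(\ln N+N(\theta'-1)_+^3\right).$$

On the other hand, $(1+t)\ln(1+t)\ge t+t^2/3$ on $[-1,1]$, and $\mathrm E\|\Sigma\|_F^2$ increases with the number of constraints. With $\Sigma$ based on the first $n$ constraints, this gives

$$\mathcal D(n')\ge(\theta'-\theta)\,\mathrm E\|\Sigma\|_F^2/(6N).$$

Let $\delta=\max(|\theta-1|,N^{-1/3})$ and choose $n'$ with $\theta'-\theta\in[\delta/2,\delta]$. The last two displays give $\mathrm E\|\Sigma\|_F^2=O(N\chi(\theta)\ln N)$. ∎

In citation data only the links are observed. The standard model is the stochastic block model, in which two points are linked independently with probability $\alpha/N$ if $z_u=z_v$ and $\beta/N$ otherwise.

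**Corollary 6.** *Let $\alpha\ne\beta$ be at most a constant $d\ge1$; they may depend on $N$. Put $\theta=(\alpha-\beta)^2/(2(\alpha+\beta))$. For every $\epsilon>0$ there is $c=c(\epsilon,d)>0$ such that, for large $N$, a polynomial-time algorithm given the graph, $\alpha$ and $\beta$ attains $\mathcal A(M)\ge c\sqrt{N\chi(\theta)}$ with probability at least $1-\epsilon$. If $\alpha>\beta$, every positive semi-definite estimator satisfies $\mathcal A(M)\le c^{-1}\sqrt{N\chi(\theta)\ln N}$ with probability at least $1-\epsilon$.*

*Proof.* Consider $n=N^4$ constraints with $Q_1(1)=\alpha/(2N^3)$ and $Q_{-1}(1)=\beta/(2N^3)$. Then $n\tau=\theta+O(N^{-3})$.

Given $z$, the positive constraints are within total variation $o(1)$ of a Poisson multigraph. Its rates are $\alpha/N$ or $\beta/N$ on distinct pairs and $\alpha/(2N)$ on loops. Given the positive constraints, the negative pairs are within total variation $O(\sqrt n\,N^{-3})=o(1)$ of independent uniform pairs. The order and orientation of the pairs are uniformly random. So the whole sample can be simulated from the multigraph, up to an error $o(1)$, without knowing $z$.

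With probability $1-o(1)$ the block model has at most $dN$ edges. On this event its density with respect to the multigraph law is at most $\exp(d/2+d^2)$. Failure probabilities therefore transfer with a constant factor and an additive $o(1)$. The claims follow from Theorem 4 and from Markov's inequality in Theorem 5(b). ∎

We return to the combination of base kernels $k_1,\dots,k_m$. Given $z$, suppose the points $\mathbf x_u$ are independent, have laws depending only on $z_u$, and are independent of the constraints. Assume that each feature map $\varphi_j$ is centered, so that its class means are $\pm\mu_j$. Assume also that

$$\mathrm E\left[\exp\left(\|\varphi_j(\mathbf x_u)-z_u\mu_j\|^2/6\right)\mid z_u\right]\le2.$$

This holds for kernels bounded by one and for linear kernels on attributes with standard Gaussian noise.

The relevance of $k_j$ is $\rho_j=\|\mu_j\|^2=\mathrm E[z_uz_vk_j(\mathbf x_u,\mathbf x_v)]$ for $u\ne v$. This is the expected sufficient statistic of [20]. We weight the kernels by alignment, as in [6], with the learned $M$ in place of the ideal kernel:

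$$w_j=\Big(\sum_{u\ne v}M_{uv}\,k_j(\mathbf x_u,\mathbf x_v)\Big)_+.$$

**Theorem 7.** *(a) Under these assumptions, let $\theta\ge1/2$ and $\omega=\ln(2m)/\sqrt{N\chi(\theta)}$. For every $\epsilon>0$ and large $N$, with probability at least $1-\epsilon$ there is a common scale $\gamma>0$ such that*

$$|w_j/\gamma-\rho_j|\le C_\epsilon\left(\sqrt{\rho_j\omega}+\omega\right)\quad\text{for all }j.$$

*(b) Suppose the flips are symmetric. Let there be $m\ge2$ independent standard Gaussian attributes, with one uniformly chosen attribute shifted by $\sqrt\rho\,z_u$. Every method identifies that attribute with probability at most $(C\rho^2N\chi(\theta)+\ln2)/\ln m$.*

*Proof.* (a) Condition on $z$ and the constraints, on the event used to prove Theorem 4 with $\epsilon/2$. Normalize $\|M\|_F=1$ and write $\mathcal A=\mathcal A(M)$. For large $N$ we have $\mathcal A^2\ge1.5N$. This follows from (12) if $\theta\le1-1/L$, and from $\chi(\theta)\ge L$ otherwise.

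Let $M^\circ$ be $M$ with its diagonal removed, and set $\gamma=z^\top M^\circ z$. Then $\gamma\ge\mathcal A-\sqrt N\ge\mathcal A/6$. Since $M\succeq0$, we also have $\|M^\circ z\|\le\sqrt{\mathcal A}+1$. With $\xi_u=\varphi_j(\mathbf x_u)-z_u\mu_j$,

$$\sum_{u\ne v}M_{uv}k_j(\mathbf x_u,\mathbf x_v)-\gamma\rho_j=2\sum_u(M^\circ z)_u\langle\mu_j,\xi_u\rangle+\sum_{u\ne v}M_{uv}\langle\xi_u,\xi_v\rangle.$$

We use a standard consequence of [16]. If $X_u$ are independent centered vectors in a Hilbert space with $\mathrm E\exp(\|X_u\|^2/c_u^2)\le2$, then $\sum X_u$ has $L^b$ norm $O((b\sum c_u^2)^{1/2})$ for $b\ge2$. The first sum above thus has $L^b$ norm $O(\sqrt{b\rho_j\mathcal A})$.

In the second sum, decoupling [9] replaces $\xi_v$ by an independent copy $\xi'_v$ at the cost of a constant factor. Apply the same inequality conditionally on $\xi'$, and then to $\sum_vM^\circ e_v\otimes\xi_v'$. This gives $L^b$ norm $O(b)$. Markov's inequality with $b=2+\ln(m/\epsilon)$ and a union bound finish the proof. Taking positive parts cannot increase the error.

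(b) Let $\mathbb P_j$ be the law of the attributes $\mathbf X$ and the constraints $\mathcal P$ when attribute $j$ is shifted. Let $\mathbb P_0$ be their law with no shift. Then

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\mathrm{KL}(\mathbb P_j^{\mathbf X}\|\mathbb P_0^{\mathbf X})+I(\mathbf X;\mathcal P).$$

We use the less-noisy comparison of [17]. It states that replacing the flips by the erasure model can only increase $I(\mathbf X;\mathcal P)$, whenever $\mathbf X$ is independent of $\mathcal P$ given $z$. In the erasure model, each component contributes at most $\ln\cosh(\rho|\mathcal C|)\le\rho^2|\mathcal C|^2/2$ to the divergence. Now apply (13) and Fano's inequality. ∎

Theorem 7 implies that every kernel whose relevance exceeds a constant times $\omega$ is ranked above every irrelevant kernel. For large $m$ and symmetric flips, this level is optimal in the worst case up to a factor $O(\sqrt{\ln m})$.

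For fixed $\theta\ge1/2$, the level is of order $N^{-1/2}\ln m$ below the threshold, $N^{-2/3}\ln m$ at it and $N^{-1}\ln m$ above it. A noise-corrected average over pairs, as in [20], fluctuates on the order of $N^{-1/2}$ for Gaussian attributes in all three cases.

For example, suppose $S$ attributes each have relevance $1/S$ and the rest are irrelevant. They are identified from $N$ of order $(S\ln m)^2$, $(S\ln m)^{3/2}$ or $S\ln m$ points, respectively. Without constraints, a quadratic dependence on $S$ is believed necessary for efficient algorithms in the sparse regime [10]. Part (b) concerns a single relevant kernel, and we do not prove a lower bound for $S>1$.

## 4. CONCLUSIONS

We have studied kernel learning from noisy constraints on two equally likely clusters, with uniformly random pairs and known noise. For symmetric flips, a one-pass algorithm attains the optimal order of alignment for every number of constraints, including the critical window. In this sense a noisy constraint is worth $(1-2\eta)^2$ perfect ones, and that value is available in polynomial time. For the unequal noise rates covered by Theorem 5(b), and for the assortative block model, the bounds differ by a factor $O(\sqrt{\ln N})$. Future work could remove this factor and treat unknown noise rates and more than two clusters.
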